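\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\qed}{\hfill\rule{2.3mm}{2.3mm}\medskip}
\newenvironment{proof}{\noindent{\bf Proof. }}{\qed}
\newcommand{\R}{\mathbb{R}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\eps}{\varepsilon}

\title{A topological constraint qualification for control of differential algebraic equations with a continuous algebraic variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract.} Li and Ye proved a maximum principle for semi-explicit differential algebraic equations under the weak basic constraint qualification and calmness, treating the algebraic variable as a measurable control. We ask whether these hypotheses still suffice when the algebraic variable is a state, and so cannot jump. They do not, even at a global minimum of a polynomial problem of index one. What is missing is a topological condition: the sets of consistent values of the algebraic variable should be equi-locally connected. Adding this condition, we prove a maximum principle for local minima among processes with a continuous algebraic variable. The data are autonomous and Lipschitz, the control set is compact, and the endpoint constraint is any closed set. The Weierstrass condition holds on a connected piece of the constraint set. For semialgebraic constraints we prove the converse: where the condition fails, the adjoint inclusion fails at a local minimum of some problem. An example shows that continuity cannot in general be replaced by absolute continuity in the positive result.

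\medskip
{\bf Key Words} Necessary optimality conditions, Differential algebraic equations, Mixed constraints, Calmness, Local connectedness, Infimum gap

\medskip
{\bf AMS subject classification: 49K15, 49K21, 49J53, 34A09}

\section{Introduction.}

On a fixed interval $[t_0,t_1]$, consider the control of a semi-explicit differential algebraic equation (DAE):
\begin{eqnarray*}
(P_{seDAE})\quad\min && J:=\int_{t_0}^{t_1}F(x(t),y(t),u(t))\,dt+f(x(t_0),x(t_1))\\
s.t. && \dot x(t)=\phi(x(t),y(t),u(t))\quad a.e.,\\
&& 0=h(x(t),y(t),u(t)),\quad u(t)\in U\quad a.e.,\\
&& (x(t_0),x(t_1))\in S.
\end{eqnarray*}
Here $x\in\R^{n_x}$, $y\in\R^{n_y}$, $u\in\R^{n_u}$ and $h$ takes values in $\R^m$. Throughout, $F,f,\phi,h$ are locally Lipschitz, $S$ is closed and $U$ is compact. We write $w=(y,u)$ and $z=(x,w)$.

Since $\dot y$ does not appear, the equations do not say how regular $y$ should be. Li and Ye \cite[Section 5]{LY18} study two readings. In the first, $y$ is a measurable control. Their maximum principle \cite[Theorem 5.1]{LY18} then holds under calmness of the perturbed algebraic constraint and the weak basic constraint qualification (WBCQ) of \cite{LY16}:
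\begin{equation}\label{wbcq}
\lambda\in\R^m,\ (\alpha,0,0)\in\partial\langle\lambda,h\rangle(x,y,u)+\{(0,0)\}\times N_U(u)\ \Longrightarrow\ \alpha=0.
\end{equation}
This weakens the index one assumption of de Pinho and Vinter \cite{PV97} and the qualifications of Clarke and de Pinho \cite{CP}. In the second reading $y$ is a state, and \cite[Theorem 5.2]{LY18} requires the stronger condition
\begin{equation}\label{strong}
\lambda\in\R^m,\ (\alpha_1,\alpha_2,0)\in\partial\langle\lambda,h\rangle(x,y,u)+\{(0,0)\}\times N_U(u)\ \Longrightarrow\ (\alpha_1,\alpha_2)=0,
\end{equation}
which already fails for $h=y-x$. The second reading is the appropriate one when $y$ is a quantity that cannot jump, such as a position. This raises a question. {\em Do (\ref{wbcq}) and calmness give a maximum principle when $y$ is not allowed to jump? If not, what must be added?}

The first answer is no. In Example \ref{ex:main} the data are polynomial, $U$ is an interval, the index is one, and a global minimum with constant $y_*$ has no multipliers. The cause lies in the sets of consistent values
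$$Y(x):=\{y: h(x,y,u)=0\mbox{ for some }u\in U\}.$$
They can break apart when $x$ is perturbed, although they vary in a Lipschitz way. We exclude this by asking that they be {\em equi-locally connected}: nearby points of $Y(x)$ are joined by a small path in $Y(x)$, locally uniformly in $x$.

We use the following notion of optimality. Let $R\in(0,\infty]$. An admissible $z_*$ with continuous $y_*$ is a {\em local minimum of radius $R$} if, for some $\eps>0$, it minimizes $J$ over the admissible $z$ with continuous $y$ and measurable $u$ such that
\begin{equation}\label{local}
\|x-x_*\|_\infty+\|\dot x-\dot x_*\|_1+\|w-w_*\|_1\le\eps,\qquad \|y-y_*\|_\infty<R.
\end{equation}
Our main results are as follows.
\begin{itemize}
\item WBCQ, calmness and equi-local connectedness imply a maximum principle for such minima, with no further assumption on $S$ (Theorem \ref{thm:dae}).
\item Under the same hypotheses, a local minimum with no abnormal multiplier remains a local minimum, of a smaller radius, when $y$ is made a control (Theorem \ref{thm:gap}).
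\item If $h$ and $U$ are semialgebraic and satisfy WBCQ and calmness, then equi-local connectedness is necessary and sufficient for the maximum principle to hold at all local minima of all problems with this algebraic constraint (Theorem \ref{thm:iff}).
\end{itemize}
In \cite[Theorem 5.2]{LY18} the state $y$ is absolutely continuous, and the competitors also have $\dot y$ and $u$ close to $\dot y_*$ and $u_*$. Our negative results apply to that notion as well. Our positive results need the larger class (\ref{local}), so they do not contain that theorem. Example \ref{ex:limits} shows that they become false if either absolute continuity or a pointwise bound on $\dot y-\dot y_*$ is imposed on the competitors.

The closest earlier work concerns optimization over a dense subclass of controls. Warga \cite{Warga}, Ka\'skosz \cite{Kaskosz} and Palladino and Rampazzo \cite{PR} treat abundant subclasses by topological arguments, which rest on continuous families of variations. A mixed constraint need not provide continuous selections from which to build these. For instance, the circles $Y(x)=\{y\in\R^3: y\perp x,\ |y|=|x|\}$ are Lipschitz in $x$ and equi-locally connected, but have no continuous selection near $x=0$. The theorems of \cite{PalV,MRV,FM}, which derive abnormality from an infimum gap, use Ekeland's principle in a complete space of measurable controls. Continuous functions are not complete in the metrics used there. We instead alternate between a measurable correction, which is uniformly small, and a repair of continuity on a set of small measure.

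The individual tools are known. The correction uses a reduction to a Bolza problem in the manner of Ioffe \cite{Ioffe}. The repair combines Lusin's theorem with the one-dimensional case of Michael's selection theorem \cite{Michael}, from which we take the notion of equi-local connectedness. The Weierstrass condition comes from the change of time of Dubovitskii and Milyutin \cite{DM}, with the speed of time kept positive as in \cite{MRV}. To our knowledge, neither the resulting maximum principle nor its converse has appeared before.

Section 2 collects the background. Section 3 treats a general mixed constraint, and Section 4 contains the results and examples for DAEs. Section 5 gives ways to check the new condition. The controllability result behind Section 3 is proved in the Appendix.

\section{Background in variational analysis}

We write $B(x,\delta)$ and $\bar B(x,\delta)$ for open and closed balls, $d(\cdot,\Omega)$ for the distance to $\Omega$, $N_\Omega$ for the limiting normal cone and $\partial$ for the limiting subdifferential. Their calculus can be found in \cite{RW}. An arc is an absolutely continuous function, and a path is a continuous one.

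Let $G:\R^{n_x}\rightrightarrows\R^{n_y}\times U$ have closed graph $M$, and put
$$Y(x):=\{y:(y,u)\in G(x)\mbox{ for some }u\}.$$
As $U$ is compact, $\gph Y$ is closed. The map $G$ is {\em pseudo-Lipschitz} around $(\bar x,\bar w)\in M$ if there is $k$ with $d(w,G(x'))\le k|x'-x|$ for all $(x,w)\in M$ near $(\bar x,\bar w)$ and all $x'$ near $\bar x$. By the Mordukhovich criterion \cite[Theorem 9.40]{RW}, this holds if and only if $(\alpha,0)\in N_M(\bar x,\bar w)$ implies $\alpha=0$. In that case $|\alpha|\le k|\beta|$ for all normals $(\alpha,\beta)$ to $M$ at nearby points.

\begin{defn}
The map $Y$ is equi-locally connected at $(\bar x,\bar y)\in\gph Y$ if for every $\eps>0$ there is $\delta>0$ such that, for all $x\in B(\bar x,\delta)$, any two points of $Y(x)\cap B(\bar y,\delta)$ are joined by a path in $Y(x)\cap B(\bar y,\eps)$.

A point $(\bar x,\bar y)\in\gph Y$ is regular if $Y$ is equi-locally connected at all points of $\gph Y$ near it, and $G$ is pseudo-Lipschitz around $(\bar x,\bar y,u)$ for every $u$ with $(\bar y,u)\in G(\bar x)$.
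\end{defn}

\begin{lemma}\label{lem:unif}
Let $\Gamma$ be a compact set of regular points and $\Gamma_\rho:=\{(x,y)\in\gph Y: d((x,y),\Gamma)\le\rho\}$. There are $\rho>0$ and $k\ge1$ with the following properties.
\begin{itemize}
\item[\rm(a)] If $(x,y)\in\Gamma_\rho$, $w=(y,u)\in G(x)$ and $|x'-x|\le\rho$, then $d(w,G(x'))\le k|x'-x|$. Moreover $|\alpha|\le k|\beta|$ for all $(\alpha,\beta)\in N_M(x,w)$.
\item[\rm(b)] For every $\eps>0$ there is $\delta>0$ such that, if $(x,a)\in\Gamma_\rho$, $b\in Y(x)$ and $|a-b|\le\delta$, then $a$ and $b$ are joined by a path in $Y(x)\cap B(a,\eps)$.
\end{itemize}
\end{lemma}
\begin{proof}
The pseudo-Lipschitz property is open and $U$ is compact, so the regular points form an open subset of $\gph Y$. Choose $\rho$ so that $\Gamma_\rho$ lies in it. The part of $M$ above $\Gamma_\rho$ is compact. A finite cover of it gives (a), after decreasing $\rho$. A finite cover of $\Gamma_\rho$ gives (b).
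\end{proof}

We need the following special case of a theorem of Ioffe and Rockafellar.

\begin{proposition}{\rm\cite{IR}}\label{prop:IR}
Let $\ell$ be Lipschitz. Let $L(t,x,v)\ge0$ be measurable in $t$ and Lipschitz in $(x,v)$ uniformly in $t$, with $L(\cdot,0,0)$ integrable. If $x$ minimizes $\ell(x(t_0),x(t_1))+\int_{t_0}^{t_1}L(t,x,\dot x)\,dt$ over all arcs, then there is an arc $p$ with $(p(t_0),-p(t_1))\in\partial\ell(x(t_0),x(t_1))$ such that, for almost every $t$,
\begin{eqnarray*}
&&\dot p(t)\in\co\{\xi:(\xi,p(t))\in\partial L(t,x(t),\dot x(t))\},\\
&&L(t,x(t),v)-L(t,x(t),\dot x(t))\ge\langle p(t),v-\dot x(t)\rangle\quad\forall v.
\end{eqnarray*}
\end{proposition}

We also use a standard consequence of Mazur's lemma.

\begin{lemma}\label{lem:closure}
Let arcs $p_i$ converge uniformly to $p$, with $\dot p_i(t)\in\co\Xi_i(t)$ a.e., where all the sets $\Xi_i(t)$ lie in one ball. Suppose that, for almost every $t$, each cluster point of a sequence $\xi_i\in\Xi_i(t)$ belongs to $\Xi(t)$. Then $p$ is an arc and $\dot p(t)\in\co\Xi(t)$ a.e.
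\end{lemma}

\section{Optimal control problems with mixed constraints and a continuous variable}

With $G$, $M$ and $Y$ as in Section 2, consider
\begin{eqnarray*}
(P)\quad\min && J(z):=\int_{t_0}^{t_1}F(x(t),w(t))\,dt+f(x(t_0),x(t_1))\\
s.t. && \dot x(t)=\phi(x(t),w(t)),\quad w(t)=(y(t),u(t))\in G(x(t))\quad a.e.,\\
&& (x(t_0),x(t_1))\in S,\qquad y\mbox{ continuous}.
\end{eqnarray*}
A {\em pair} $z=(x,w)$ consists of an arc $x$ and a bounded measurable $w$ with $z(t)\in M$ a.e. It is a {\em process} if it satisfies the differential equation, and {\em admissible} if also its endpoints lie in $S$. Continuity of $y$ will be mentioned whenever it is required. Local minima of $(P)$ are defined by (\ref{local}). We set
$$D(z,z'):=\|x-x'\|_\infty+\|y-y'\|_\infty+\|u-u'\|_1 .$$

\begin{thm}\label{thm:main}
Let $z_*$ be a local minimum of radius $R$ for $(P)$, and suppose that $(x_*(t),y_*(t))$ is regular for every $t$. Let $K(t)$ be the path component of $y_*(t)$ in the set
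\begin{equation}\label{K}
\{y\in B(y_*(t),R): (x_*(t),y)\mbox{ is regular}\}.
\end{equation}
Then there are an arc $p$, a number $\lambda_0\in\{0,1\}$ and a constant $H_0$ for which the following hold: the nontriviality and transversality conditions
\begin{eqnarray}
&&(\lambda_0,p(t))\ne0\quad\forall t\in[t_0,t_1],\label{NT}\\
&&(p(t_0),-p(t_1))\in\lambda_0\partial f(x_*(t_0),x_*(t_1))+N_S(x_*(t_0),x_*(t_1));\label{T}
\end{eqnarray}
the Euler adjoint inclusion and the constancy of the Hamiltonian, for almost every $t$,
\begin{eqnarray}
&&\dot p(t)\in\co\big\{\xi:(\xi,0)\in\partial\{\langle-p(t),\phi\rangle+\lambda_0F\}(z_*(t))+N_M(z_*(t))\big\},\label{E}\\
&&\langle p(t),\phi(z_*(t))\rangle-\lambda_0F(z_*(t))=H_0;\label{C}
\end{eqnarray}
and the Weierstrass condition, for every $t$,
\begin{equation}\label{W}
w=(y,u)\in G(x_*(t)),\ y\in K(t)\ \Longrightarrow\ \langle p(t),\phi(x_*(t),w)\rangle-\lambda_0F(x_*(t),w)\le H_0.
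\end{equation}
If the right endpoint is free, then $\lambda_0=1$.
\end{thm}

The set $K(t)$ is a neighborhood of $y_*(t)$ in $Y(x_*(t))$. When all points are regular, it is the connected component of $y_*(t)$ in $Y(x_*(t))\cap B(y_*(t),R)$. The other components cannot be added: take $\phi=0$, $f=0$, a fixed initial state, a constant $y_*$ and $F=-d(y,K(t_0))$. The choice $\phi=y$ makes Theorem \ref{thm:main} a result on minima among the $C^1$ trajectories of an implicit control system.

\begin{thm}\label{thm:gap}
In the setting of Theorem \ref{thm:main}, suppose that there are admissible processes $z_j$, with $y_j$ only measurable, such that $D(z_j,z_*)\to0$ and $J(z_j)<J(z_*)$. Then (\ref{NT})--(\ref{W}) can be satisfied with $\lambda_0=0$.
\end{thm}

Both theorems rest on the next result, which is proved in the Appendix. For $e\in\R^{2n_x}$, the {\em defect} of a pair $z$ is
$$\Delta_e(z):=\|\dot x-\phi(z)\|_1+d\big((x(t_0),x(t_1))-e,\,S\big).$$

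\begin{proposition}\label{prop:control}
Let $\bar z$ be an admissible process with continuous $\bar y$, and let $(\bar x(t),\bar y(t))$ be regular for every $t$. Suppose that $p\equiv0$ is the only arc satisfying
\begin{equation}\label{abn}
\begin{array}{l}
(p(t_0),-p(t_1))\in N_S(\bar x(t_0),\bar x(t_1)),\\[2pt]
\dot p(t)\in\co\{\xi:(\xi,0)\in\partial\langle-p(t),\phi\rangle(\bar z(t))+N_M(\bar z(t))\}\quad a.e.
\end{array}
\end{equation}
Then there is $r>0$ such that for every $\eps>0$ there is $\delta>0$ with the following property. If $|e|\le r$ and $\hat z$ is a pair with continuous $\hat y$, $D(\hat z,\bar z)\le r$ and $\Delta_e(\hat z)\le\delta$, then there is a pair $z$ with continuous $y$, $\Delta_e(z)=0$ and $D(z,\hat z)\le\eps$.
\end{proposition}

\noindent{\bf Proof of Theorems \ref{thm:main} and \ref{thm:gap}.}
{\em Step 1: an auxiliary system.} Fix finitely many times $t^i\in[t_0,t_1]$ and points $w^i=(y^i,u^i)\in G(x_*(t^i))$ with $y^i\in K(t^i)$. For each $i$ insert into $[t_0,t_1]$, at $t^i$, an interval of length one, called a pause. This gives an interval $[s_0,s_1]$. Let $\bar v=0$ on the pauses and $\bar v=1$ elsewhere, and put $\bar\tau(s):=t_0+\int_{s_0}^s\bar v$ and $\bar x:=x_*\circ\bar\tau$.

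Outside the pauses let $\bar w:=w_*\circ\bar\tau$. On the $i$th pause let $\bar y$ travel in $K(t^i)$ from $y_*(t^i)$ to $y^i$, rest there during the middle third, and travel back. Let $\bar u=u^i$ on the middle third, and on the rest of the pause choose $\bar u$ measurably with $\bar w(s)\in G(\bar x(s))$. Then $\bar y$ is continuous and all points $(\bar x(s),\bar y(s))$ are regular.

Consider the system on $[s_0,s_1]$ with state $(x,\tau,c,\theta)$ and control $(u,v)$:
\begin{equation}\label{aux}
(\dot x,\dot\tau,\dot c)=(v+\theta)\big(\phi(x,w),1,F(x,w)\big),\quad\dot\theta=0,\quad (w,v)\in G(x)\times[0,2].
\end{equation}
Let $S'$ be the endpoint set given by $\theta(s_0)=0$ and
\begin{equation}\label{ends}
(x(s_0),x(s_1))\in S,\quad\tau(s_0)=t_0,\quad\tau(s_1)=t_1,\quad c(s_0)=0.
\end{equation}
Let $S''$ be the part of $S'$ where $c(s_1)+f(x(s_0),x(s_1))\le J(z_*)$. With $\bar\theta=0$ and the corresponding $\bar c$, we have built a process $\bar Z$ of (\ref{aux}) with endpoints in $S''$.

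{\em Step 2: a nonzero multiplier exists.} Call a process of (\ref{aux}) {\em improving} if $y$ is continuous, $\theta>0$, (\ref{ends}) holds and $c(s_1)+f(x(s_0),x(s_1))<J(z_*)$. We claim that no sequence of improving processes converges to $\bar Z$ in the distance $D$.

Suppose that one does, and index it by $n$. Each $\tau_n$ is a bi-Lipschitz map onto $[t_0,t_1]$. So $(x_n,w_n)\circ\tau_n^{-1}$ is admissible for $(P)$, has a continuous $y$-component, and costs less than $z_*$. By uniform convergence, $\|x_n\circ\tau_n^{-1}-x_*\|_\infty\to0$ and
$$\|y_n\circ\tau_n^{-1}-y_*\|_\infty\to\|\bar y-y_*\circ\bar\tau\|_\infty<R.$$
For every continuous $g$,
$$\|w_n\circ\tau_n^{-1}-g\|_1=\int_{s_0}^{s_1}|w_n-g\circ\tau_n|(v_n+\theta_n)\,ds\to\int_{s_0}^{s_1}|\bar w-g\circ\bar\tau|\,\bar v\,ds=\|w_*-g\|_1 .$$
Taking $g$ close to $w_*$ in $L^1$, we see that $w_n\circ\tau_n^{-1}\to w_*$ in $L^1$. The velocities then converge in $L^1$ too. Thus (\ref{local}) holds for large $n$, which contradicts the minimality of $z_*$ and proves the claim.

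For Theorem \ref{thm:main} we use the endpoint set $S''$. Suppose that (\ref{abn}), written for (\ref{aux}) and $\bar Z$, has only the zero solution. Let $e$ have the entry $\sigma>0$ at $\theta(s_0)$, the entry $-\sigma$ at $c(s_1)$, and zeros elsewhere. Then $\Delta_e(\bar Z)\le2\sigma$. As $\sigma\downarrow0$, Proposition \ref{prop:control} gives improving processes that converge to $\bar Z$, which is impossible.

For Theorem \ref{thm:gap} we use $S'$ and make the same supposition. Lift $z_j$ to a process $Z_j$ of (\ref{aux}) with $v=\bar v$, $\theta=0$ and $x=x_j\circ\bar\tau$, choosing $w(s)$ on the pauses as a measurable nearest point to $\bar w(s)$ in $G(x(s))$. By Lemma \ref{lem:unif}(a), $D(Z_j,\bar Z)\to0$. By Lemma \ref{lem:lusin} there are $\eps_j\to0$ such that, for large $j$, a change of $w$ on a set of arbitrarily small measure makes $y$ continuous with $\|y-\bar y\|_\infty\le\eps_j$. Also replace $\theta$ by a constant $\sigma>0$, and let $e$ have the single nonzero entry $\sigma$, at $\theta(s_0)$. For fixed $j$, the defect $\Delta_e$ of the resulting pair is as small as we wish. So Proposition \ref{prop:control} removes it by a change so small that $c(s_1)+f(x(s_0),x(s_1))$ stays below $J(z_*)$. Again we obtain improving processes converging to $\bar Z$.

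In both cases, then, (\ref{abn}) for the auxiliary system has a solution $(q,q_\tau,q_c,q_\theta)\not\equiv0$.

{\em Step 3: return to the original time.} For fixed $s$ put $H:=\langle q(s),\phi\rangle+q_c(s)F+q_\tau(s)$ and $\bar H(s):=H(\bar x(s),\bar w(s))$. We have
$$(v+\theta)H=\bar vH+(v+\theta-\bar v)\bar H+(v+\theta-\bar v)(H-\bar H),$$
and the last term is strictly differentiable at the reference point with derivative zero. Hence the adjoint inclusion shows that $q_\tau$ and $q_c$ are constant and that, almost everywhere,
$$\dot q\in\co\{\xi:(\xi,0)\in\bar v\,\partial(-H)(\bar x,\bar w)+N_M(\bar x,\bar w)\},\qquad\dot q_\theta=-\bar H,\qquad\bar H\in N_{[0,2]}(\bar v).$$
On the pauses $\bar v=0$, so $\bar H\le0$, and $\dot q=0$ by Lemma \ref{lem:unif}(a). Elsewhere $\bar H=0$. Thus $q=p\circ\bar\tau$ for an arc $p$. With $\lambda_0:=-q_c$ and $H_0:=-q_\tau$ we obtain (\ref{E}), (\ref{C}), and the inequality in (\ref{W}) at each $(t^i,w^i)$.

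The transversality condition gives $\lambda_0\ge0$, (\ref{T}) and $q_\theta(s_1)=0$. For $S'$ it gives $\lambda_0=0$, since $c(s_1)$ is free. If $\lambda_0$ and $p$ both vanished, so would $H_0$, $\bar H$ and $q_\theta$, which is impossible. We may therefore normalize so that $\lambda_0+\|p\|_\infty=1$.

{\em Step 4: all test points at once.} By Lemma \ref{lem:unif}(a), every $\xi$ in (\ref{E}) satisfies $|\xi|\le C(\lambda_0+|p(t)|)$ for a fixed $C$. By the Arzel\`a--Ascoli theorem and Lemma \ref{lem:closure}, the normalized triples $(\lambda_0,p,H_0)$ with $\lambda_0\ge0$ that satisfy (\ref{T})--(\ref{C}) form a compact set. So do those with $\lambda_0=0$. Each inequality in (\ref{W}) defines a closed subset, and by Step 3 finitely many of these subsets always meet. Hence they all meet.

If $\lambda_0=0$, Gronwall's inequality shows that $p$ vanishes nowhere. If $\lambda_0>0$, rescale to $\lambda_0=1$. This gives (\ref{NT}). For a free right endpoint, $\lambda_0=0$ would force $p(t_1)=0$.
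\qed

\section{Optimal control of semi-explicit DAEs}

From now on $G(x):=\{(y,u)\in\R^{n_y}\times U: h(x,y,u)=0\}$. The perturbed constraint map of \cite{LY18} is $M_h(\Theta):=\{(x,y,u): u\in U,\ h(x,y,u)+\Theta=0\}$, so that $M=M_h(0)$. Its calmness at $(0,\bar z)$, which we call calmness at $\bar z$, means that for some $\kappa$
\begin{equation}\label{calm}
d(z,M)\le\kappa|h(z)|\quad\mbox{for all $z=(x,y,u)$ near $\bar z$ with }u\in U.
\end{equation}
The next lemma is well known; compare \cite{HJO,LY16}.

\begin{lemma}\label{lem:normal}
If calmness holds at $\bar z\in M$, then
$$N_M(\bar z)\subseteq\Lambda(\bar z):=\bigcup_{\lambda\in\R^m}\partial\langle\lambda,h\rangle(\bar z)+\{(0,0)\}\times N_U(\bar u).$$
If WBCQ also holds at $\bar z$, then $G$ is pseudo-Lipschitz around $\bar z$.
\end{lemma}
\begin{proof}
By (\ref{calm}), a multiple $\psi$ of $|h(z)|+d(u,U)$ majorizes $d(\cdot,M)$ near $\bar z$, and both functions vanish on $M$. So Fr\'echet normals to $M$ of length at most one, at points near $\bar z$, are Fr\'echet subgradients of $\psi$. Pass to the limit and apply the sum and chain rules to $\partial\psi(\bar z)$. The second statement follows from the Mordukhovich criterion.
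\end{proof}

Together with Theorems \ref{thm:main} and \ref{thm:gap}, this gives our maximum principle for DAEs.

\begin{thm}\label{thm:dae}
Let $z_*$ be a local minimum of radius $R$ for $(P_{seDAE})$ in the sense of (\ref{local}). Suppose that for every $t\in[t_0,t_1]$:
\begin{itemize}
\item[\rm(i)] WBCQ and calmness hold at all points of $M$ of the form $(x_*(t),y_*(t),u)$;
\item[\rm(ii)] $Y$ is equi-locally connected at all points of its graph near $(x_*(t),y_*(t))$.
\end{itemize}
Then the conclusions of Theorem \ref{thm:main} hold. In particular, for almost every $t$,
\begin{equation}\label{Edae}
\dot p(t)\in\co\big\{\xi:(\xi,0,0)\in\partial\{\langle-p(t),\phi\rangle+\lambda_0F\}(z_*(t))+\Lambda(z_*(t))\big\}.
\end{equation}
If these conclusions cannot be satisfied with $\lambda_0=0$, then $z_*$ also minimizes $J$ over the admissible processes with measurable $y$ that are sufficiently close to it in the distance $D$.
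\end{thm}

Taking the convex hull of each term in (\ref{Edae}) gives the form of the adjoint inclusion used in \cite[Theorem 5.1]{LY18}. Even that weaker form can fail without (ii).

\begin{example}\label{ex:main}\rm
On $[-1,1]$, with scalar variables, consider
\begin{eqnarray*}
\min&&-\int_{-1}^1\tau(y-u)\,dt\\
s.t.&&\dot x=0,\quad\dot\tau=1,\quad 0=(y-u)(y-u-x),\quad u\in[0,1],\\
&&x(-1)\in[\tfrac12,\tfrac32],\quad\tau(-1)=-1.
\end{eqnarray*}
On the constraint set $\nabla_yh=\pm x\ne0$. So the index is one, and WBCQ and calmness hold. Here $y-u\in\{0,x\}$ and $Y(x)=[0,1]\cup[x,x+1]$.

If $x>1$, a continuous $y$ stays in one of these two intervals, so $y-u$ is constant and $J=0$. If $x\le1$, then $J\ge-x/2\ge-1/2$. The value $-1/2$ is attained by $x_*\equiv1$, $y_*\equiv1$, with $u_*=1$ for $t<0$ and $u_*=0$ for $t>0$. This is a global minimum among continuous $y$, and hence among absolutely continuous $y$.

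The adjoint inclusion requires $\dot p_x=\lambda\nabla_xh$ and $0=-\lambda_0t+\lambda\nabla_yh$. It gives $\dot p_x=0$ for $t<0$ and $\dot p_x=-\lambda_0t$ for $t>0$. Transversality gives $p_x(-1)=0$ and $p(1)=0$. Hence $\lambda_0=0$, and (\ref{NT}) fails at $t=1$.
\end{example}

In this example continuity of $y$ creates the hidden constraint $x\le1$ at the switching time. The adjoint arc would have to jump there, as it does on the switching surface of a hybrid system \cite{GP}. For semialgebraic constraints, every failure of equi-local connectedness has a similar effect. In the next theorem, a {\em problem over $O$} is any problem $(P_{seDAE})$ with the given $h$ and $U$, possibly with further differential variables that do not enter $h$, together with a local minimum of some radius such that $(x_*(t),y_*(t))\in O$ for all $t$.

\begin{thm}\label{thm:iff}
Let $h$ and $U$ be semialgebraic and let $O\subseteq\R^{n_x}\times\R^{n_y}$ be open. Suppose that WBCQ and calmness hold at all $(x,y,u)\in M$ with $(x,y)\in O$. Then the following are equivalent.
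\begin{itemize}
\item[\rm(a)] $Y$ is equi-locally connected at every point of $O\cap\gph Y$.
\item[\rm(b)] The conclusions of Theorem \ref{thm:dae} hold for every problem over $O$.
\item[\rm(c)] Conditions (\ref{NT}), (\ref{T}) and (\ref{Edae}) can be satisfied, with $\lambda_0\in\{0,1\}$, for every problem over $O$ in which $\phi,F,f,y_*$ are $C^1$ and the right endpoint is free.
\end{itemize}
\end{thm}
\begin{proof}
Theorem \ref{thm:dae} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is clear. For the remaining implication we use three facts from \cite[Chapters 2, 8 and 9]{BCR}. A semialgebraic set has finitely many connected components, each semialgebraic and path connected. A point in the closure of a semialgebraic set is the initial point of an analytic curve that lies in the set for small positive parameters. Finally, by Hardt's theorem, a semialgebraic family of sets is semialgebraically trivial over each member of a finite semialgebraic partition of the parameter space.

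Suppose that (a) fails at $(\bar x,\bar y)\in O$. For $\eps>0$ put $Y_\eps(x):=Y(x)\cap\bar B(\bar y,\eps)$, and let $T$ be the set of triples $(x,a,b)$ such that $a$ and $b$ lie in different components of $Y_\eps(x)$. By Hardt's theorem $T$ is semialgebraic. For a suitable $\eps$ its closure contains $(\bar x,\bar y,\bar y)$. Take an analytic curve $(\chi(s),a(s),b(s))$ that starts at this point and lies in $T$ for $s>0$. After rescaling $s$, we may assume the following:
\begin{itemize}
\item for $s\in[0,2]$, the points $a(s),b(s)$ lie in $B(\bar y,\eps/2)$, and $(\chi(s),a(s))$, $(\chi(s),b(s))$ lie in $O$;
\item the family $\Sigma:=\{(s,y):0<s\le2,\ y\in Y_\eps(\chi(s))\}$ is trivial over $(0,2]$.
\end{itemize}
Extend $\chi,a,b$ smoothly from $[0,2]$ to $\R$. By triviality, the graphs of $a$ and $b$ over $(0,2]$ lie in different components $\Sigma_a$ and $\Sigma_b$ of $\Sigma$. These components are open in $\Sigma$. So by compactness there is $\gamma>0$ such that
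\begin{equation}\label{sep}
(s,y)\in\Sigma\setminus\Sigma_a,\ s\ge\tfrac12\ \Longrightarrow\ |y-a(s)|\ge\gamma,
\end{equation}
and likewise for $b$.

Define the $C^1$ function $y_*(t):=a(t^2)$ for $t\le0$ and $y_*(t):=b(t^2)$ for $t\ge0$. With two further scalar states $\tau$ and $\sigma$, consider
\begin{eqnarray*}
\min&&\int_{-1}^1|y-y_*(\tau)|^2\,dt-\sigma(1)\\
s.t.&&\dot x=2\tau\chi'(\tau^2+\sigma),\quad\dot\tau=1,\quad\dot\sigma=0,\quad h(x,y,u)=0,\quad u\in U,\\
&&(x,\tau,\sigma)(-1)\in S_0:=\{(\chi(1+s),-1,s):0\le s\le1\}.
\end{eqnarray*}
Every admissible process has $x(t)=\chi(t^2+\sigma)$. The choice $\sigma=0$, $y=y_*$, with a measurable $u_*$, is admissible and has cost zero. We check that it is a local minimum of radius $\eps/2$.

Competitors with $\sigma=0$ have nonnegative cost. If $\sigma>0$, then $t\mapsto(t^2+\sigma,y(t))$ is a path in $\Sigma$, so it misses $\Sigma_a$ or $\Sigma_b$. For small $\sigma$, (\ref{sep}) then gives $|y-y_*|\ge\gamma/2$ on all of $[-1,-3/4]$ or on all of $[3/4,1]$. The cost is therefore at least $\gamma^2/16-\sigma$, which is positive for small $\sigma$.

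Suppose that $(\lambda_0,p)$ satisfies (\ref{T}) and (\ref{Edae}). The dynamics do not involve $(x,y,u)$, and the gradient of the integrand vanishes along the minimum. So the element of $\Lambda$ in (\ref{Edae}) has the form $(\alpha,0,0)$, and $\alpha=0$ by WBCQ. Since $p(1)=(0,0,\lambda_0)$, we get first $p_x\equiv0$ and then $p\equiv(0,0,\lambda_0)$. But $p(-1)$ is normal to $S_0$ at its end $s=0$, where the inward tangent is $(\chi'(1),0,1)$. Hence $\lambda_0=0$ and $p\equiv0$, so (c) fails.
\end{proof}

The next example explains our choice of competitors in (\ref{local}). In both parts $h$ has the form $y-g(x,u)$ and all points of $\gph Y$ are regular.

\begin{example}\label{ex:limits}\rm
(a) Minimize $x(1)$ on $[-1,1]$ subject to $\dot x=1$ and $0=y-|x|$, with free endpoints. Let $x_*(t)=t$. Every other process has $|\dot y-\dot y_*|=2$ on an interval. So $x_*$ is optimal under the added restriction $|\dot y-\dot y_*|\le1$.

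(b) Let $U\subseteq\R^2$ be the graph of a continuous function $W:[0,1]\to\R$ that has infinite variation on every interval. Minimize $x(1)+\int_0^1(y_1-\tau)^2dt$ subject to $\dot x=0$, $\dot\tau=1$, $\tau(0)=0$ and $0=y-(u_1,xu_2)$, with $x(0)$ free. If $x\ne0$ and $y$ is absolutely continuous, then $y_1$ is constant and the cost is at least $x+1/12$. So $x_*=0$, $y_*(t)=(t,0)$ is optimal among processes with absolutely continuous $y$ and $|x|\le1/12$.

In both cases (\ref{Edae}) gives $\dot p_x=0$, while (\ref{T}) gives $p_x(t_0)=0$ and $p_x(t_1)=-\lambda_0$. Thus $\lambda_0=0$ and $p(t_1)=0$, contrary to (\ref{NT}).
\end{example}

The set $U$ in (b) is not semialgebraic. We do not know whether, for semialgebraic $h$ and $U$, Theorem \ref{thm:dae} extends to minima among absolutely continuous $y$.

\section{Discussion of constraint qualifications}

For semialgebraic constraints, Hardt's theorem shows that $Y$ is equi-locally connected at $(x,y)$ whenever $x$ lies outside a semialgebraic set of dimension less than $n_x$. The following conditions apply at a given point. Condition (ii) is the qualification of \cite[Theorem 5.2]{LY18}. In (iii), calmness itself produces the connecting paths.

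\begin{proposition}\label{prop:suff}
Let $(\bar x,\bar y)\in\gph Y$ and $V:=\{u\in U:h(\bar x,\bar y,u)=0\}$. Suppose that WBCQ and calmness hold at $(\bar x,\bar y,u)$ for all $u\in V$. Each of the following implies that $Y$ is equi-locally connected at $(\bar x,\bar y)$.
\begin{itemize}
\item[\rm(i)] For some $r>0$, the set $Y(x)\cap B(\bar y,r)$ is convex for all $x$ near $\bar x$. This is so if $U$ is convex and $h$ is affine in $(y,u)$.
\item[\rm(ii)] Condition (\ref{strong}) holds at $(\bar x,\bar y,u)$ for some $u\in V$.
\item[\rm(iii)] $h$ is $C^1$, $U$ is convex and $V$ is connected.
\end{itemize}
\end{proposition}
\begin{proof}
Case (i) is clear. In case (ii), Lemma \ref{lem:normal} and the Mordukhovich criterion show that $(x,y)\mapsto\{u\in U:h(x,y,u)=0\}$ is pseudo-Lipschitz around the given point. So $\gph Y$ contains a neighborhood of $(\bar x,\bar y)$, and (i) applies.

In case (iii), we first show that $G$ is equi-locally connected at $(\bar x,\bar w)$ for each $\bar w\in\{\bar y\}\times V$. Let $k$ be a pseudo-Lipschitz constant and let $\kappa>0$ be as in (\ref{calm}). Take $x$ near $\bar x$ and $w_0,w_1\in G(x)$ near $\bar w$. Their midpoint $w'$ lies in $\R^{n_y}\times U$. Since $h$ is $C^1$ and vanishes at $(x,w_0)$ and $(x,w_1)$, in a small enough neighborhood we have
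$$|h(x,w')|\le\frac{|w_0-w_1|}{4(1+k)\kappa},\qquad\mbox{so}\qquad d(w',G(x))\le(1+k)\,d((x,w'),M)\le\tfrac14|w_0-w_1|.$$
Hence some $w_{1/2}\in G(x)$ is within $\frac34|w_0-w_1|$ of both $w_0$ and $w_1$. Repeat this on each half. All points obtained stay within $4|w_0-w_1|$ of $w_0$, and they define a H\"older map on the dyadic rationals. It extends to a path in $G(x)$.

Now fix $\eps>0$. Cover $\{\bar y\}\times V$ by finitely many open balls $B_i$ centered in it such that, for $x$ near $\bar x$, any two points of $G(x)\cap B_i$ are joined by a path in $G(x)$ along which $|y-\bar y|<\eps$. As $V$ is connected, any two balls are linked by a chain in which consecutive balls share a point of $\{\bar y\}\times V$. By the pseudo-Lipschitz property, these overlaps meet $G(x)$ for all $x$ near $\bar x$. By compactness of $U$, every $(y,u)\in G(x)$ with $(x,y)$ near $(\bar x,\bar y)$ lies in some $B_i$. Concatenating paths and projecting onto $y$ completes the proof.
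\end{proof}

In Example \ref{ex:main} we have $V=\{0,1\}$, and $u_*$ jumps between these two points. When $h$ is smooth and $U$ is convex, a discontinuity of $u_*$ is needed for any such failure.

\begin{corollary}
Let $h$ be $C^1$ and $U$ convex. Let $z_*$ be a local minimum of radius $R$ for $(P_{seDAE})$ with $u_*$ continuous, and suppose that WBCQ and calmness hold at $z_*(t)$ for every $t$. Then (\ref{NT})--(\ref{C}) hold, and the inequality in (\ref{W}) holds for all $w\in G(x_*(t))$ near $w_*(t)$.
\end{corollary}
\begin{proof}
Calmness and the pseudo-Lipschitz property persist at nearby points. By the first part of the proof of Proposition \ref{prop:suff}(iii), $G$ is therefore equi-locally connected at all points of $M$ near $z_*(t)$. Apply Theorem \ref{thm:main} with $w$ as the continuous variable and a one-point control set.
\end{proof}

\appendix
\section*{Appendix: Proof of Proposition \ref{prop:control}}
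\setcounter{section}{1}\setcounter{equation}{0}\setcounter{lemma}{0}

Let $\Gamma:=\{(\bar x(t),\bar y(t)):t\in[t_0,t_1]\}$, and take $\rho$ and $k$ from Lemma \ref{lem:unif}. The first lemma removes a defect but may destroy continuity. It matters that its $\delta$ does not depend on the pair being corrected.

\begin{lemma}\label{lem:correct}
Under the assumptions of Proposition \ref{prop:control}, there is $r_0>0$ such that for every $\eta>0$ there is $\delta>0$ with the following property. If $|e|\le r_0$ and $\hat z$ is a pair with $D(\hat z,\bar z)\le r_0$ and $\Delta_e(\hat z)\le\delta$, then there is a pair $z$ with $\Delta_e(z)=0$ and $D(z,\hat z)\le\eta$.
\end{lemma}
\begin{proof}
After changing $\phi$ outside a neighborhood of $\Gamma_\rho\times U$, we may assume that it has a global Lipschitz constant $k_\phi\ge1$. Suppose that the statement fails for every $r_0=1/i$, with some $\eta_i$, which we may take to be at most $1/i$. Put
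$$\gamma_i:=\frac{\eta_i}{4+3(t_1-t_0)},\qquad\sigma_i:=2^{-i}\gamma_i/k .$$
Then there are $e_i\to0$ and pairs $\hat z_i$, with $D(\hat z_i,\bar z)\to0$ and $\Delta_{e_i}(\hat z_i)\le\sigma_i^2$, such that
\begin{equation}\label{none}
\mbox{no pair $z$ satisfies $\Delta_{e_i}(z)=0$ and $D(z,\hat z_i)\le\eta_i$.}
\end{equation}
Give $W^{1,1}\times L^1$ the norm $\|z\|:=|x(t_0)|+\|\dot x\|_1+\|w\|_1$, and define on this space
\begin{eqnarray*}
\Pi_i(t,x,w)&:=&2(1+k)\,d((x,w),M)+\max\{0,|w-\hat w_i(t)|-\gamma_i\},\\
\Psi_i(z)&:=&\Delta_{e_i}(z)+\int_{t_0}^{t_1}\Pi_i(t,z(t))\,dt .
\end{eqnarray*}
We have $\Psi_i\ge0$ and $\Psi_i(\hat z_i)\le\sigma_i^2$. By Ekeland's principle there is $z_i$, with $\|z_i-\hat z_i\|\le\sigma_i$, that minimizes $\Psi_i(z)+\sigma_i\|z-z_i\|$.

Regard $w$ as the derivative of a further arc, and apply Proposition \ref{prop:IR} with
$$L_i(t,x,v,w):=|v-\phi(x,w)|+\Pi_i(t,x,w)+\sigma_i\big(|v-\dot x_i(t)|+|w-w_i(t)|\big).$$
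The further arc itself does not appear in the functional, so its adjoint is zero. We obtain an arc $p_i$ with
\begin{eqnarray}
&&(p_i(t_0),-p_i(t_1))\in\partial d(\cdot,S)\big((x_i(t_0),x_i(t_1))-e_i\big)+\bar B(0,\sigma_i),\label{a1}\\
&&\dot p_i\in\co\Xi_i(t),\qquad\Xi_i(t):=\{\xi:(\xi,p_i,0)\in\partial L_i(t,x_i,\dot x_i,w_i)\},\label{a2}\\
&&L_i(t,x_i,v,w)-L_i(t,x_i,\dot x_i,w_i)\ge\langle p_i,v-\dot x_i\rangle\quad\forall(v,w),\label{a3}
\end{eqnarray}
where the last two lines hold for almost every $t$.

We claim that $\|p_i\|_\infty>1/(4k_\phi)$ for all large $i$. Suppose that this fails for some large $i$. Outside $S$ all subgradients of $d(\cdot,S)$ are unit vectors, so (\ref{a1}) gives $(x_i(t_0),x_i(t_1))-e_i\in S$. Taking $(v,w)=(\phi(z_i),w_i)$ in (\ref{a3}) gives $(1-\sigma_i-|p_i|)\,|\dot x_i-\phi(z_i)|\le0$. Hence $\Delta_{e_i}(z_i)=0$. Taking $v=\phi(x_i,w)$ in (\ref{a3}) now gives
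\begin{equation}\label{a4}
\Pi_i(t,x_i,w_i)\le\Pi_i(t,x_i,w)+\tfrac12|w-w_i|\quad\forall w .
\end{equation}

We use (\ref{a4}) twice. Since $|x_i-\hat x_i|\le\gamma_i/k$, Lemma \ref{lem:unif}(a) provides $w\in G(x_i)$ with $|w-\hat w_i|\le\gamma_i$. For this $w$ we have $\Pi_i(t,x_i,w)=0$, so
$$|w_i-\hat w_i|-\gamma_i\le\tfrac12(|w_i-\hat w_i|+\gamma_i),\qquad\mbox{that is,}\qquad|w_i-\hat w_i|\le3\gamma_i .$$
Consequently $d_i:=d(z_i(t),M)\le4\gamma_i$, and a nearest point of $M$ lies above $\Gamma_\rho$. By Lemma \ref{lem:unif}(a) again, there is $w\in G(x_i)$ with $|w-w_i|\le(1+k)d_i$. Now (\ref{a4}) gives $2(1+k)d_i\le\frac32(1+k)d_i$, so $d_i=0$. Thus $z_i$ is a pair, and
$$D(z_i,\hat z_i)\le\gamma_i+3\gamma_i+3\gamma_i(t_1-t_0)=\eta_i.$$
This contradicts (\ref{none}) and proves the claim.

The functions $L_i$ have a common Lipschitz constant, so the arcs $p_i$ and the sets $\Xi_i(t)$ are uniformly bounded. Along a subsequence, $p_i$ converges uniformly to some $p\not\equiv0$ and $z_i(t)\to\bar z(t)$ a.e. The set where $|w_i-\hat w_i|\ge\gamma_i$ has measure at most $\sigma_i/\gamma_i\le2^{-i}$, so almost every $t$ lies in only finitely many of these sets. For such $t$ and large $i$, the sum and chain rules show that each $\xi\in\Xi_i(t)$ satisfies
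$$(\xi,\beta)\in\partial\langle-\pi,\phi\rangle(z_i(t))+2(1+k)\,\partial d(\cdot,M)(z_i(t))$$
for some $\beta,\pi$ with $|\beta|\le\sigma_i$ and $|\pi-p_i(t)|\le\sigma_i$. Therefore every cluster point $\xi$ satisfies $(\xi,0)\in\partial\langle-p(t),\phi\rangle(\bar z(t))+N_M(\bar z(t))$. By Lemma \ref{lem:closure} and (\ref{a1}), $p$ is a nonzero solution of (\ref{abn}), contrary to the assumption.
\end{proof}

The next two lemmas restore continuity. They use only the regularity of the points of $\Gamma$. The first is a quantitative form of Michael's theorem \cite{Michael} for an interval. Given an arc $x$, a {\em link} is a quadruple $(s,a;t,b)$ with $s<t$, $a\in Y(x(s))$ and $b\in Y(x(t))$. Its {\em size} is $|a-b|+k\int_s^t|\dot x|$.

\begin{lemma}\label{lem:link}
For every $\eps>0$ there is $\delta\in(0,\eps]$, independent of the arc $x$, with the following property. If a link $(s,a;t,b)$ has size at most $\delta$ and $(x(s),a)\in\Gamma_{\rho/2}$, then there is a continuous selection of $Y(x(\cdot))\cap\bar B(a,\eps)$ on $[s,t]$ with end values $a$ and $b$.
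\end{lemma}
\begin{proof}
We may assume $\eps\le\rho/4$. Put $\eps_j:=2^{-j-2}\eps$ for $j\ge0$. Choose decreasing numbers $\delta_j\le\eps_j$ that correspond to $\eps_j$ in Lemma \ref{lem:unif}(b), and let $\delta:=\delta_0$. We refine a link $(s',a';t',b')$ of size at most $\delta_j$ into a finite chain of links of size at most $\delta_{j+1}$, all of whose values lie in $\bar B(a',2\eps_j)$.

Divide $[s',t']$ into $n\ge2$ equal parts $[s_i,s_{i+1}]$, on each of which $k\int|\dot x|\le\delta_{j+1}/4$. Starting from $b_n=b'$ and going backwards, use Lemma \ref{lem:unif}(a) to choose $b_i\in Y(x(s_i))$ with $|b_i-b_{i+1}|\le k\int_{s_i}^{s_{i+1}}|\dot x|$. All $b_i$ are within $\delta_j$ of $a'$. So $a'$ and $b_0$ are joined by a path in $Y(x(s'))\cap B(a',\eps_j)$.

On this path choose $a'=c_0,c_1,\dots,c_l=b_0$ with consecutive distances at most $\delta_{j+1}/4$. Choose times $s'=r_0<\dots<r_l<s_1$ and points $c_i'\in Y(x(r_i))$ with $|c_i'-c_i|\le\delta_{j+1}/4$ and $c_0'=a'$. The nodes
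$$(r_0,c_0'),\dots,(r_l,c_l'),(s_1,b_1),\dots,(s_n,b_n)$$
form the required chain.

Apply this refinement repeatedly, starting from the given link. Since $\sum_j2\eps_j=\eps$, all points used lie in $\Gamma_\rho$, so Lemma \ref{lem:unif} applies at every stage. The node times are dense in $[s,t]$. On each of the finitely many links of generation $j$, all later node values are within $2^{-j}\eps$ of the left value of that link. Hence the nodes define a uniformly continuous function. Its extension to $[s,t]$ is a selection because $\gph Y$ is closed.
\end{proof}

\begin{lemma}\label{lem:lusin}
For every $\eps>0$ there is $\eta\in(0,\eps]$ with the following property. Let $(x,w)$ be a pair with $(x(t),y(t))\in\Gamma_{\rho/2}$ a.e., and let $\hat y$ be a continuous function with $\|y-\hat y\|_\infty\le\eta$. Then for every $\mu>0$ there is a pair $(x,w')$ such that $y'$ is continuous, $\|y'-\hat y\|_\infty\le\eps$, and $w'=w$ outside a set of measure at most $\mu$.
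\end{lemma}
\begin{proof}
Let $\delta$ correspond to $\eps/2$ in Lemma \ref{lem:link}, and put $\eta:=\delta/4$. By Lusin's theorem there is a compact set $E\subset(t_0,t_1)$, of almost full measure, on which $y$ is continuous, $(x,y)\in\Gamma_{\rho/2}$ and $|y-\hat y|\le\eta$. Add $t_0$ and $t_1$ to $E$, giving $y$ there a cluster value along times at which the last two conditions hold. All three properties are preserved.

We take the measure of the complement of $E$ to be at most $\mu$, and so small that on each complementary interval $(s,t)$ the oscillation of $\hat y$ plus $k\int_s^t|\dot x|$ is at most $\delta/2$. Each link $(s,y(s);t,y(t))$ then has size at most $2\eta+\delta/2=\delta$. If there are infinitely many such intervals, the sizes tend to zero, because $y$ is uniformly continuous on $E$. So Lemma \ref{lem:link} fills them with continuous selections that stay within $\eps_n\le\eps/2$ of their left values, where $\eps_n\to0$.

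Together with $y|_E$, these selections define a continuous function $y'$, and $|y'-\hat y|\le\eps/2+\eta+\delta/2\le\eps$. Keep $u$ on $E$. Elsewhere let $u'$ be a measurable selection of the nonempty compact sets $\{u:(y'(t),u)\in G(x(t))\}$.
\end{proof}

\noindent{\bf Proof of Proposition \ref{prop:control}.}
Take $r_0\le\rho/2$ from Lemma \ref{lem:correct} and let $r:=r_0/2$. We may assume $\eps\le r$. For $j\ge0$ put $\eps_j:=2^{-j}\eps/6$. Let $\eta_j$ correspond to $\eps_j$ in Lemma \ref{lem:lusin}, and let $\delta_j\le\eps_j$ correspond to $\eta_j$ in Lemma \ref{lem:correct}. Set $\delta:=\delta_0$ and $z_0:=\hat z$. We construct pairs $z_j$ with continuous $y_j$ such that
$$\Delta_e(z_j)\le\delta_j,\qquad D(z_{j+1},z_j)\le3\eps_j .$$
Since $\sum_j3\eps_j=\eps$, all pairs in the construction stay within $r_0$ of $\bar z$.

Given $z_j$, Lemma \ref{lem:correct} provides a pair $z'$ with $\Delta_e(z')=0$ and $D(z',z_j)\le\eta_j$. Apply Lemma \ref{lem:lusin} to $z'$ with $\hat y=y_j$, and call the result $z_{j+1}$. It has the same arc as $z'$, and $\phi$ is bounded on the compact set $\Gamma_\rho\times U$. So for small enough $\mu$ we have $\Delta_e(z_{j+1})\le\delta_{j+1}$ and $\|u_{j+1}-u'\|_1\le\eps_j$. As $\|y_{j+1}-y_j\|_\infty\le\eps_j$, we get $D(z_{j+1},z_j)\le\eta_j+2\eps_j\le3\eps_j$.

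The functions $(x_j,y_j)$ converge uniformly and the $u_j$ converge in $L^1$. The limit $z$ has continuous $y$ and satisfies $D(z,\hat z)\le\eps$. Since $M$ is closed, $z(t)\in M$ a.e. Finally, $\Delta_e(z_j)\to0$ gives $x(t)=x(t_0)+\int_{t_0}^t\phi(z)\,ds$ and $(x(t_0),x(t_1))-e\in S$. Thus $z$ is a pair with $\Delta_e(z)=0$.
\qed

\end{document}
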